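# Accuracy of Degrees of Freedom Estimates in Low Rank Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The degrees of freedom of the rank $K$ truncation of a noisy $m\times n$ matrix, $m\le n$, have a closed-form unbiased estimator. We determine how far this estimator can be from its target. Although its variance is always infinite, its error in $L^p$, $p<2$, is at most $(\sqrt n+\sigma_{K+1}(M)/\tau)\,m^{1/6}K^{1/3}$ up to logarithmic factors. Here $\tau$ is the noise level and the mean matrix $M$ is arbitrary. A small change to the formula gives the same bound in mean square and with high probability. Conversely, when $K/m$ is below a constant, every estimator has worst case error at least of order $\sqrt n\,m^{1/6}K^{1/3}$ over matrices of rank $K$. The unbiased formula is therefore minimax optimal up to logarithms. The results carry over to reduced rank regression.

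**Keywords:** Degrees of freedom, minimax rate, reduced rank regression, singular value decomposition, Stein's unbiased risk estimator.

## 1 Introduction

Criteria such as $C_p$ and generalized cross validation charge a fitting procedure for its degrees of freedom (see, e.g., Efron, 2004). For a linear smoother this charge is a known number. For a rank constrained fit it depends on the unknown signal and must itself be estimated.

Yuan (2011) gave an explicit unbiased estimator, consisting of the number of free parameters plus a correction built from the singular values. Related divergence formulas appear in Candès, Sing-Long and Trzasko (2013) and Mukherjee et al. (2015). Because the fit is discontinuous, the use of Stein's lemma needs justification, which was supplied by Hansen (2018) and Mazumder and Weng (2020). Yang, Wang and Yang (2026) apply the resulting score to image denoising, and caution against its use when singular values nearly coincide.

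These results describe the mean of the estimator, whereas a data analyst sees one realization. The general tool for this question is the second order Stein formula of Bellec and Zhang (2021). It requires a square integrable Jacobian, which the rank constrained fit never has. We are not aware of an earlier rate of convergence valid for all signals, or of any lower bound.

We prove both. The upper bound holds for every rank, every aspect ratio and every mean matrix, with no gap or size condition on the signal. The lower bound matches it up to logarithms on low rank matrices. For square matrices of rank $K$ the optimal error is $n^{2/3}K^{1/3}$, while the degrees of freedom themselves are at least $nK$.

Several ingredients are borrowed. The upper bound uses the random characteristics of von Soosten and Warzel (2019); see also Huang and Landon (2019), whose local law is the prototype of Lemma 4(i). We run one characteristic for two coupled matrices and find a quadratic functional of their spectra that it nearly conserves. This functional yields the dependence on $K$. One eigenvalue count follows Erdős, Schlein and Yau (2009). The lower bound places the signal at the phase transition of Baik, Ben Arous and Péché (2005). It uses Gaussian bidiagonalization and test vectors as in Dumitriu and Edelman (2002) and Ledoux and Rider (2010).

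Section 2 states the results for the canonical model, Section 3 treats regression, and Section 4 contains the proofs.

## 2 The Canonical Model

We observe $Y=M+E\in\mathbb R^{m\times n}$, where $m\le n$ and the entries of $E$ are independent $\mathrm N(0,\tau^2)$. Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $Y$, with singular vectors $\mathbf u_k,\mathbf v_k$. We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and $L=\max\{2,\log n\}$. The letters $c,C$ denote positive absolute constants.

### 2.1 Degrees of Freedom and Their Unbiased Estimator

For $1\le K<m$, the fit $\hat M(K)=\sum_{k\le K}\sigma_k\mathbf u_k\mathbf v_k^{\mathsf T}$ has degrees of freedom $\mathrm{df}_K(M)=\tau^{-2}\mathbb E\langle \hat M(K),E\rangle$. Theorem 1 of Yuan (2011), with the regularity conditions verified in Theorem 1 of Hansen (2018), states that $\mathbb ED_K=\mathrm{df}_K(M)$ for every $M$, where

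$$D_K=(m+n-K)K+2\sum_{k\le K<l\le m}\frac{\sigma_l^2}{\sigma_k^2-\sigma_l^2}.\tag{1}$$

By completeness of the Gaussian family, $D_K$ is the only unbiased estimator.

### 2.2 Error Bounds

Put

$$\delta_K=m^{-1/6}K^{-1/3},\qquad r_K(M)=\Big(\sqrt n+\frac{\sigma_{K+1}(M)}{\tau}\Big)m^{1/6}K^{1/3},$$

and define a stabilized version of (1) by

$$D_K^\circ=(m+n-K)K+2\sum_{k\le K<l\le m}\frac{\sigma_l^2}{(\sigma_k+\sigma_l)(\sigma_k-\sigma_l+\tau\delta_K)}.$$

**Theorem 1** *For all $1\le K<m\le n$ and all $M\in\mathbb R^{m\times n}$, the following hold.*

*(a) $\mathbb ED_K^2=\infty$, but for every $1\le p<2$,*
$$\|D_K-\mathrm{df}_K(M)\|_p\le C_pL^C\,r_K(M),$$
*where $C_p$ depends only on $p$.*

*(b) $\|D_K^\circ-\mathrm{df}_K(M)\|_L\le CL^C\,r_K(M)$. In particular, with probability at least $1-n^{-10}$,*
$$|D_K^\circ-\mathrm{df}_K(M)|\le CL^C\,r_K(M)\quad\text{for all }1\le K<m.$$

The bound does not involve the $K$ leading singular values of $M$, and ties among the singular values of $M$ are allowed. Since $\mathrm{df}_K\ge nK$, the theorem also gives ratio consistency. Whenever $\sigma_{K+1}(M)\le C\tau\sqrt n$,

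$$\mathbb E\Big|\frac{D_K}{\mathrm{df}_K(M)}-1\Big|\le \frac{CL^C}{n^{1/3}K^{2/3}}.$$

### 2.3 A Minimax Lower Bound

**Theorem 2** *If $1\le K\le cm$ and $m\le n$, then*
$$\inf_{\check D}\ \sup_{\operatorname{rank}(M)\le K}\mathbb E\,|\check D(Y)-\mathrm{df}_K(M)|\ \ge\ c\sqrt n\,m^{1/6}K^{1/3},$$
*where the infimum is over all estimators, biased or not, and $\tau$ is known.*

On this class $r_K(M)=\sqrt n\,m^{1/6}K^{1/3}$, so both $D_K$ and $D_K^\circ$ attain the minimax rate up to a power of $\log n$. We do not determine that power. Nor do we claim sharpness for $K>cm$, or of the term involving $\sigma_{K+1}(M)$.

## 3 Reduced Rank Regression

Let $Y=XB+E$, with a fixed design $X$, $q$ responses and independent $\mathrm N(0,\tau^2)$ errors. Let $\hat B(K)$ minimize $\|Y-XA\|_{\mathrm F}$ subject to $\operatorname{rank}(A)\le K$. Its degrees of freedom are $\tau^{-2}\mathbb E\langle X\hat B(K),E\rangle$. Set $m=\min\{\operatorname{rank}X,q\}$ and $n=\max\{\operatorname{rank}X,q\}$, and compute $D_K$ and $D_K^\circ$ from the singular values of the least squares fit.

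**Corollary 3** *For every design $X$, Theorem 1 holds with $\sigma_{K+1}(XB)$ in place of $\sigma_{K+1}(M)$, and Theorem 2 holds with the supremum over $\operatorname{rank}(B)\le K$.*

## 4 Proofs

Throughout we take $\tau=1$, and $S_j$ denotes the sum of the $j$ largest singular values. We use Gaussian concentration for Lipschitz functions freely. We also use that a standard Gaussian $m\times n$ matrix satisfies $\sqrt n-\sqrt m\le\mathbb E\sigma_m\le\mathbb E\sigma_1\le\sqrt n+\sqrt m$ (Davidson and Szarek, 2001).

### 4.1 Proof of Theorem 1

Drop the subscript $K$ from $D,D^\circ,\delta,r$. Put $N=m+n$, $a=n-m$, $\gamma=\sigma_{K+1}$ and $\bar\gamma=\mathbb E\gamma$. Then

$$K\delta^2\le1,\qquad \delta^{-1}\le\sqrt m,\qquad \delta^{-3}=K\sqrt m,\qquad \bar\gamma\le\sigma_{K+1}(M)+2\sqrt n,\qquad\|\gamma-\bar\gamma\|_{2L}\le C\sqrt L.$$

We write $A\lesssim B$ for $|A|\le CL^CB$. An event is *typical* if it fails with probability at most $Ce^{-cL^3}$. An intersection of $n^C$ typical events is typical, and when proving typicality we may assume that $n$ is large. If $A\lesssim B$ typically and $|A|\le Cn^CB$ always, then $\|A\|_L\lesssim\|B\|_{2L}$ by Hölder's inequality.

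Define
$$V=\sum_{i\le m}\frac{\delta^2}{(\sigma_i-\gamma)^2+\delta^2},\qquad T=\sum_{k\le K<l\le m}\frac{\delta^2}{(\sigma_k-\sigma_l+\delta)^2}.$$
Steps 1–5 prove that
$$V+T\lesssim1\ \text{ typically},\qquad \|D^\circ-\mathbb ED^\circ\|_L\lesssim r.\tag{2}$$
Step 6 compares $D$ with $D^\circ$.

**Step 1: two coupled matrices.** Let $s=L^{-2}$, $t_0=1-2s$ and $t_1=1-s$. Let $Y_t,\tilde Y_t$ be matrix Brownian motions started at $M$ that coincide until $t_1$ and move independently afterwards. Take $Y=Y_1$ and $\tilde Y=\tilde Y_1$. Tildes always refer to the second copy. We have
$$\|f(Y)-\mathbb Ef(Y)\|_L\le L^3\|f(Y)-f(\tilde Y)\|_L.\tag{3}$$
Indeed, let $\mathcal Tf(Y)=\mathbb E[f(\tilde Y)\mid Y]$. By the Hermite expansion, $\mathcal T^j-\mathbb E$ has norm $(1-s)^j$ for $\|\cdot\|_2$. It has norm at most $2$ for $\|\cdot\|_\infty$, hence at most $2(1-s)^{2j/L}$ for $\|\cdot\|_L$ by interpolation. Now sum $f-\mathbb Ef=\sum_{j\ge0}(\mathcal T^j-\mathbb E)(f-\mathcal Tf)$.

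Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of the Jordan–Wielandt matrix $\mathcal J=\left(\begin{smallmatrix}0&Y_t\\Y_t^{\mathsf T}&0\end{smallmatrix}\right)$, namely $\pm\sigma_i$ and $a$ zeros. For $z=x+\mathrm i\eta$ with $\eta>0$, put
$$H(z)=\sum_j\log(z-\lambda_j),\qquad G=H',\qquad \Lambda=H-\tilde H,\qquad U=G+\tilde G.$$
For real $\lambda$, put
$$d_\lambda=|z-\lambda|,\qquad\theta(\lambda)=\arg(z-\lambda),\qquad\kappa(\lambda)=\operatorname{Re}\frac1{z-\lambda},\qquad \varphi=\theta-\eta\kappa=\theta-\sin\theta\cos\theta.$$
Then $\theta'=\eta/d_\lambda^2$, $\varphi'=2\eta^3/d_\lambda^4$, $c\theta^3\le\varphi\le C\theta^3$, and $|\varphi(\lambda)-\pi\mathbb I(\lambda>x)|\le C\eta^3/d_\lambda^3$. Square brackets, as in $\theta[\lambda,\mu]$, denote divided differences.

Sums over $\lambda$ or $\mu$ run over the eigenvalues of *both* copies. Let $\nu(x)=\#\{\lambda\ge x\}$ and
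$$W=\sum_\lambda d_\lambda^{-2},\qquad\rho=\eta W=-\operatorname{Im}U,\qquad\mathcal N=\sum_\lambda\varphi(\lambda)=\operatorname{Im}(H+\tilde H)-\eta\operatorname{Re}U.$$
The quantity $\mathcal N$ is a smoothed count of the eigenvalues above $x$:
$$c\,\nu(x)\le\mathcal N\le\pi\nu(x)+C\eta^2W.\tag{4}$$

On functions of the singular values, the Laplacian in $Y$ is $\sum_i(\partial_i^2+b_i\partial_i)$, where
$$b_i=\frac a{\sigma_i}+\sum_{j\ne i}\Big(\frac1{\sigma_i-\sigma_j}+\frac1{\sigma_i+\sigma_j}\Big).\tag{5}$$
Let $h_i=\partial_iH=(z+\sigma_i)^{-1}-(z-\sigma_i)^{-1}$ and $\iota=\frac14\sum_ih_i^2=-\frac14(G'+G/z)$. Since $H$ is smooth in the matrix entries, Itô's formula gives
$$dH=\Big(-\frac{G^2}4+\frac{a^2}{4z^2}-\iota\Big)dt+\sum_ih_i\,d\beta_i,$$
where $d\beta_i=\mathbf u_i^{\mathsf T}dY_t\,\mathbf v_i$ defines independent Brownian motions. At fixed $z$, the drifts of $\Lambda$ and of $H+\tilde H$ are therefore
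$$-\frac{U\Lambda'}4-(\iota-\tilde\iota)\qquad\text{and}\qquad-\frac{U^2}8+f,\tag{6}$$
where
$$f=f_0+\frac{a^2}{2z^2},\qquad f_0=-\frac{(\Lambda')^2}8-\iota-\tilde\iota.$$
Note also that $\sum_i|h_i^{(j)}|^2\le CW\eta^{-2j}$ for $j=0,1,2$.

**Step 2: characteristics.** A *characteristic* is a solution of $\dot z_u=U_u(z_u)/4$ on an interval $[t_0,t]$. Its height satisfies $\dot\eta=-\eta W/4$. Solving backwards, we see that every point of the upper half plane is the endpoint of a characteristic. Since $\eta^2W\le2N$ and $|U|^2\le2NW$, a characteristic with $\eta_t\ge1/(2n)$ satisfies
$$\int W\,du\le CL,\qquad\int W\eta_u^{-j}\,du\le4\eta_t^{-j}\ \ (j=1,2),\qquad\int|\dot z_u|\,du\le C\sqrt{n/L}.\tag{7}$$

**Lemma 4** *There is a deterministic $1\le L_0\lesssim1$ such that typically the following hold for all $t\in[t_0,1]$.*

*(i) $\Lambda^{(j)}(z)\lesssim\eta^{-j}$ for $j=0,1,2$ and $\eta\ge\delta/4$.*

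*(ii) Along any characteristic with $x_t\ge\sqrt n/6$ and $\eta_t\ge\delta/2$,*
$$|\rho_u-\rho_t|\le L_0(1+\eta_t^{-1})+Cs\,\eta_{t_0},\qquad|\mathcal N_u-\mathcal N_t|\le L_0+C\eta_{t_0}^3/\sqrt n,$$
$$\eta_{t_0}\le2\eta_t+2s\{\rho_t+L_0(1+\eta_t^{-1})\}.$$

*(iii) If $t\ge t_1$, $x\ge\sqrt n/6$ and $\eta\ge\delta/2$, then $\rho\lesssim\eta+\eta^{-1}+m^{1/6}(1+\mathcal N)^{1/3}$.*

*Proof.* We first reduce to polynomially many characteristics. Typically no eigenvalue moves by more than $n$ during $[t_0,1]$. The claims are then immediate at distance more than $n^3$ from the spectrum at time $t_0$. Take an $n^{-20}$-net of the points with $\eta\ge1/n$ within $2n^3$ of that spectrum. Run characteristics from these $n^C$ points, stopping at height $1/(2n)$. These are adapted processes.

For two characteristics, $|z_u-w_u|(\operatorname{Im}z_u\operatorname{Im}w_u)^{1/2}$ is nonincreasing, because $|U(z)-U(w)|\le|z-w|\{W(z)+W(w)\}/2$. So every remaining characteristic that ends at height at least $1/n$ stays within $n^{-15}$ of one from the net. As $\Lambda$, $U$ and $\mathcal N$ are $n^{10}$-Lipschitz above height $1/(2n)$, it suffices to treat the net.

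A continuous local martingale $X$ started at zero typically satisfies
$$|X_u|\le L^2(1+\langle X\rangle_u)^{1/2}\quad\text{as long as }\langle X\rangle_u\le n^{20}.\tag{8}$$
This follows from the exponential martingale inequality, applied at dyadic levels of $\langle X\rangle$.

(i) By (6), $\Lambda_u(z_u)$ starts at zero and has drift $\tilde\iota-\iota$. Its drift and its quadratic variation rate are both at most $CW$ in modulus. Thus (7) and (8) give $\Lambda\lesssim1$ for $\eta\ge1/n$. Cauchy's estimates give the derivatives.

(ii) By (6), the drifts of $U$ and $\mathcal N$ along a characteristic are $f'$ and $\operatorname{Im}f-\eta\operatorname{Re}f'$. Their quadratic variation rates are at most $CW/\eta^2$ and $CW$. From (i), $|\Lambda''|\le W$ and $|\operatorname{Im}\Lambda'|\le\eta W$, we get $f_0'\lesssim W/\eta$ and $\operatorname{Im}f_0\lesssim W$.

By (7), $x_u\ge\sqrt n/8$. The term $a^2/(2z^2)$ therefore contributes at most $C\eta$ to the drift of $\rho$, and at most $4a^2x\eta^3/|z|^6\le C\eta^3/\sqrt n$ to that of $\mathcal N$. Now (7) and (8) give the first two bounds. The third follows from $\eta_{t_0}=\eta_t+\frac14\int\rho_u\,du$.

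(iii) We may assume $\rho\ge8L_0s^{-1}(\eta+\eta^{-1})$. Then (ii) gives $\eta_{t_0}\le3s\rho$ and $\rho_u\ge\rho/2$, so $\eta_{t_0}\ge s\rho/8$. At time $t_0$, apply Hölder's inequality to the $4m$ eigenvalues $\pm\sigma_i,\pm\tilde\sigma_i$, and treat the zeros separately:
$$\frac{s\rho^2}{16}\le\eta_{t_0}\rho_{t_0}=\sum_\lambda\sin^2\theta(\lambda)\le Cm^{1/3}\mathcal N_{t_0}^{2/3}+C\eta_{t_0}^2\le Cm^{1/3}(L_0+\mathcal N)^{2/3}+C\eta_{t_0}^2.$$
The last term is at most $Cs^2\rho^2$ and is absorbed on the left. ∎

**Step 3: a nearly conserved functional.** In Steps 3 and 4 we assume $K+1\le n/4$ and work on a typical event.

Restrict the first $K+1$ rows of $Y$ to the orthogonal complement of the corresponding rows of $M$. This gives a standard Gaussian matrix with at least $3n/4$ columns. Hence $\gamma\ge\sqrt n/4$ typically.

Take $z=\gamma+\mathrm i\delta$ at time $1$. Then $\sum_j\varphi(\lambda_j)=\pi K+O(\delta^2W)$. The same sum for the second copy differs from this by $\operatorname{Im}\Lambda-\delta\operatorname{Re}\Lambda'\lesssim1$. Lemma 4(iii) now gives $\delta^2W\lesssim1+(\delta^2W)^{1/3}$. With $\tilde K=\#\{j:\tilde\lambda_j>\gamma\}$, we conclude that
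$$\delta^2W\lesssim1,\qquad\mathcal N-2\pi K\lesssim1,\qquad\tilde K-K\lesssim1.\tag{9}$$

Consider the characteristic ending at $z$, or its neighbor from the net. By (7), Lemma 4(ii) and (4), it satisfies
$$x_t\ge\sqrt n/6,\qquad\eta_t+\rho_t\lesssim\delta^{-1},\qquad\mathcal N_t+\nu(x_t)\lesssim K.\tag{10}$$
For $t\ge t_1$ and $y\ge\delta/2$, let $X=y^2W(x_t+\mathrm iy)$. Lemma 4(iii) and (4) give $X\lesssim1+y^2+ym^{1/6}(K+X)^{1/3}$, and so $X\lesssim1+y^2+y/\delta+y^{3/2}m^{1/4}$. The last term is the geometric mean of $y/\delta$ and $y^2/(K\delta^2)$. Therefore
$$W(x_t+\mathrm iy)\lesssim\frac1{\delta y}+\frac1{K\delta^2}.\tag{11}$$

At time $1$, the number of $\lambda\ge\gamma$ with $d_\lambda\le y$ is $\lesssim\min\{K,y^2W(\gamma+\mathrm iy)\}\lesssim y/\delta$. Thus $\sum_{\lambda\ge\gamma}d_\lambda^{-1}\lesssim\delta^{-1}$, and
$$\sum_{\lambda\ge\gamma}\sum_\mu(d_\lambda+d_\mu)^{-2}\le\sum_{\lambda\ge\gamma}W(\gamma+\mathrm id_\lambda)\lesssim\delta^{-2}.\tag{12}$$
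Together, (9) and (12) prove $V+T\lesssim1$.

Now define $Z(z)=\int_z^\infty U'(w)\Lambda(w)\,dw$. All such integrals are along the ray $w=x+\mathrm iy$, $y\ge\eta$. We claim that at time $1$,
$$\operatorname{Im}Z(\gamma+\mathrm i\delta)\lesssim\delta^{-1}.\tag{13}$$
Since $Z'=-U'\Lambda$ is at most $n^{10}$ in modulus, we may follow the characteristic from the net. Note that $Z=0$ at time $t_1$.

By (6), the drift of $U'\Lambda$ contains the term $-(UU'\Lambda)'/4$. Its integral is $UU'\Lambda(z)/4$, which cancels the transport term $\dot zZ'$. What remains is
$$\begin{aligned}dZ_t(z_t)={}&\int_z^\infty\Big\{f''\Lambda-U'(\iota-\tilde\iota)+\sum_i(h_i''h_i-\tilde h_i''\tilde h_i)\Big\}dw\,dt\\&+\sum_i\int_z^\infty(\Lambda h_i''+U'h_i)\,dw\,d\beta_i+\sum_i\int_z^\infty(\Lambda\tilde h_i''-U'\tilde h_i)\,dw\,d\tilde\beta_i.\end{aligned}$$

*The drift, apart from the term containing $a$.* On the ray, $W(w)\le W(z)$. Lemma 4(i) gives $\iota-\tilde\iota=-(\Lambda''+\Lambda'/w)/4\lesssim y^{-2}$. Together with $|\Lambda''|\le W$ and $|\Lambda'''|\le2W/y$, it also gives $f_0''\lesssim W/y^2$. With $f_0$ in place of $f$, the drift is thus $\lesssim W(z)/\eta$. By (7) its time integral is $\lesssim\delta^{-1}$.

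*The term $3a^2\int_z^\infty\Lambda w^{-4}dw$.* Let
$$\Gamma(\xi)=\sum_j(\lambda_j-\xi)_+-\sum_j(\tilde\lambda_j-\xi)_+.$$
This function is even and compactly supported, and $\Lambda(w)=-\int\Gamma(\xi)(w-\xi)^{-2}d\xi$. The function $S_k$ is $\sqrt k$-Lipschitz. Concentration on a polynomial time grid and the Brownian modulus of continuity show that typically $S_k(Y_t)-S_k(\tilde Y_t)\lesssim\sqrt k$ for all $k,t$. For $\xi\ge0$ we have $\sum_j(\lambda_j-\xi)_+=\max_{k\ge0}(S_k-k\xi)$, so $\Gamma(\xi)\lesssim\nu(|\xi|)^{1/2}$.

Next,
$$\Big|\operatorname{Im}\int_z^\infty\frac{dw}{(w-\xi)^2w^4}\Big|\le C\frac{\theta'(\xi)}{x^4}+C\frac{\mathbb I(\xi>x)}{\xi^5}.$$
For $|\xi-x|\le\eta$ this follows by taking absolute values. Otherwise, $2\mathrm i$ times the imaginary part is the integral over the whole vertical line minus the integral from $\bar z$ to $z$. The former is a residue at $\xi$ if $\xi>x$, and zero otherwise. The latter is at most $2\eta|\xi-x|^{-2}x^{-4}$.

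For $\xi\ne0$ we have $\nu(|\xi|)\le2m$ and $\nu(|\xi|)\theta(\xi)^3\le C\mathcal N\lesssim K$. Hence $\nu(|\xi|)^{1/2}\lesssim\min\{\sqrt m,(\delta\theta(\xi))^{-1}\}$. Since $a^2\le Cx^4$, the imaginary part of the term in question is
$$\lesssim\int_0^\pi\min\{\sqrt m,(\delta\theta)^{-1}\}\,d\theta+\sqrt K\lesssim\delta^{-1}.$$

*The martingale.* The coefficients $\int\Lambda h_i''$ and $\int\Lambda\tilde h_i''$ contribute $\lesssim\sum_\lambda d_\lambda^{-4}\le W/\eta^2$ to the quadratic variation rate. For the others, use $U'=-\sum_\mu(w-\mu)^{-2}$ and
$$\operatorname{Im}\int_z^\infty\frac{dw}{(w-\lambda)(w-\mu)}=-\theta[\lambda,\mu].\tag{14}$$
Differentiating (14) in $\mu$, we see that they contribute at most $C\sum_\lambda(\sum_\mu|\theta[\lambda,\mu,\mu]|)^2$ to the rate for $\operatorname{Im}Z$. We have
$$|\theta[\lambda,\mu,\mu]|\le\frac{C\eta}{d_\lambda d_\mu^2}+\frac{C\,\mathbb I(\max\{\lambda,\mu\}>x)}{(d_\lambda+d_\mu)^2}.\tag{15}$$
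If $|\lambda-\mu|\le\frac12\max\{d_\lambda,d_\mu\}$, this follows from $|\theta''|\le2\eta/d^3$. Otherwise, write
$$\theta[\lambda,\mu,\mu]=\frac{\theta(\lambda)-\theta(\mu)}{(\lambda-\mu)^2}-\frac{\theta'(\mu)}{\lambda-\mu}$$
and use $\theta\le C\eta/d$ to the left of $x$.

The first term of (15) contributes $C\eta^2W^3=C\rho^2W\lesssim W/\delta^2$. Let $Q_\lambda$ be the sum over $\mu$ of the second term. Then $Q_\lambda\le CW(x+\mathrm id_\lambda)\le CW$, and $Q_\lambda\lesssim K/d_\lambda^2$ when $\lambda\le x$. By (11),
$$Q_\lambda^2\lesssim\frac1{\delta^2d_\lambda^2}+\frac{W}{K\delta^2}\,\mathbb I(\lambda>x).$$
By (10), $\sum_\lambda Q_\lambda^2\lesssim W/\delta^2$. So the total quadratic variation is $\lesssim\delta^{-2}$ by (7), and (8) proves (13).

**Step 4: concentration for $K+1\le n/4$.** Work at time $1$ with $z=\gamma+\mathrm i\delta$, and abbreviate $d_i=d_{\lambda_i}$ and $\kappa_i=\kappa(\lambda_i)$. Let $G_0=\operatorname{Re}G(z)=\sum_j\kappa_j$, and define
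$$F_J=\sum_{i\le J<j\le N}\frac1{\lambda_i-\lambda_j+\delta},\qquad A_J=\sum_{i,j}\theta[\lambda_i,\lambda_j]+2G_0\{\pi J-\operatorname{Im}H(z)\}+\delta G_0^2.$$
Integration by parts gives $\int_z^\infty(G^2-\tilde G^2)\,dw=-U(z)\Lambda(z)-Z(z)$. Taking imaginary parts with (14), and then using (9), (13) and Lemma 4(i), we get
$$A_K-\tilde A_K=\operatorname{Im}Z+\operatorname{Im}U\operatorname{Re}\Lambda+(2\pi K-\mathcal N)\operatorname{Re}\Lambda'\lesssim\delta^{-1}.\tag{16}$$

We next show that
$$A_K-2\pi F_K\lesssim\delta^{-1},\qquad\tilde A_{\tilde K}-2\pi\tilde F_{\tilde K}\lesssim\delta^{-1}.\tag{17}$$
The two proofs are the same, since in each case $\gamma$ separates the spectrum at the given index. Put $e_i=\pi\mathbb I(i\le K)-\varphi(\lambda_i)$, so that $|e_i|\le C\delta^3/d_i^3$. From $\kappa[\lambda_i,\lambda_j]=\kappa_i\kappa_j-\delta^2/(d_id_j)^2$ we obtain
$$A_K=\sum_{i,j}\{\varphi[\lambda_i,\lambda_j]+e_i\kappa_j+e_j\kappa_i\}-\delta^3\Big(\sum_jd_j^{-2}\Big)^2.$$
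Let $I_{ij}$ indicate that exactly one of $i,j$ is at most $K$. The term in braces equals
$$\frac{\pi I_{ij}}{|\lambda_i-\lambda_j|+\delta}+O\Big(\frac{\delta^3}{d_i^2d_j^2}+\frac{\delta I_{ij}}{(d_i+d_j)^2}\Big).\tag{18}$$

To check (18), let $d_i\le d_j$. If $|\lambda_i-\lambda_j|<d_j/2$, each of the three summands is $O(\delta^3/d_j^4)$, and $I_{ij}=1$ forces $d_j\le2\delta$. Otherwise, rewrite the term as
$$\frac{\pi I_{ij}}{|\lambda_i-\lambda_j|}+e_i\Big(\kappa_j-\frac1{\lambda_i-\lambda_j}\Big)+e_j\Big(\kappa_i-\frac1{\lambda_j-\lambda_i}\Big).$$
The two parentheses are at most $2d_i/d_j^2$ and $3/d_i$ in modulus. This proves (18). Summing it and using (9) and (12) gives (17).

It remains to move the cut in the second copy from $\tilde K$ to $K$. Let $\mathcal B$ be the block of indices between the two cuts. Then
$$\tilde F_K-\tilde F_{\tilde K}=\operatorname{sgn}(K-\tilde K)\sum_{i\in\mathcal B}\sum_{j\notin\mathcal B}\frac{\operatorname{sgn}(j-i)}{|\tilde\lambda_i-\tilde\lambda_j|+\delta}.$$
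Replacing each $\tilde\lambda_i$, $i\in\mathcal B$, by $\gamma$ enlarges the denominators of the positive terms and shrinks those of the negative terms. After this replacement each fraction is $\kappa(\tilde\lambda_j)+O(\delta/\tilde d_j^2)$. By (9),
$$\tilde F_K\ge\tilde F_{\tilde K}+(K-\tilde K)\tilde G_0-CL^C\delta^{-1}.$$
Since $\tilde A_K=\tilde A_{\tilde K}+2\pi(K-\tilde K)\tilde G_0$, (16) and (17) now give $F_K\le\tilde F_K+CL^C\delta^{-1}$. The copies are exchangeable, so $F_K-\tilde F_K\lesssim\delta^{-1}$ typically. By (3),
$$\|F_K-\mathbb EF_K\|_L\lesssim\delta^{-1}.\tag{19}$$

Finally, let $R=D^\circ-\bar\gamma F_K$ and $q_{kj}=\lambda_k-\lambda_j+\delta$. Up to a constant,
$$R=\sum_{k\le K<l\le m}\Big\{\frac{\sigma_l-\bar\gamma}{q_{kl}}-\frac{\sigma_l}{\sigma_k+\sigma_l}\cdot\frac{\sigma_k-\sigma_l}{q_{kl}}\Big\}-\sum_{k\le K,\ j>m}\frac{\bar\gamma}{q_{kj}}.$$
The partial derivatives of each summand are at most $C/q+C|\gamma-\bar\gamma|/q^2$ in modulus. Here we use $|\sigma_l-\gamma|\le q_{kl}$, and $\gamma\le q_{kj}$ for $j>m$. By Cauchy–Schwarz and (12), typically
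$$|\nabla R|\le C\Big(N\sum_{k\le K<j}q_{kj}^{-2}\Big)^{1/2}+C|\gamma-\bar\gamma|\sum_{k\le K<j}q_{kj}^{-2}\lesssim(1+|\gamma-\bar\gamma|)\frac{\sqrt n}\delta.$$
The Gaussian inequality $\|R-\mathbb ER\|_L\le C\sqrt L\,\||\nabla R|\|_L$ (Pisier, 1986), together with (19), proves (2) in this case.

**Step 5: concentration for $K+1>n/4$.** Now $m$, $K$ and $\delta^{-2}$ are all comparable to $n$. We first show that typically every interval of length $2\delta$ contains $\lesssim1$ singular values.

Fix $x$, let $\ell$ be the number of singular values within $\delta$ of $x$, and put $\mathcal R=(x+\mathrm i\delta-\mathcal J)^{-1}$. Then $\sum_{i\le m}|\mathcal R_{ii}|\ge\ell/(4\delta)$. Let $y_i$ be the $i$th row of $Y$. Delete this row, and let $\Pi_i$ project onto those right singular vectors of the remaining matrix whose singular values are within $\delta$ of $x$. By interlacing, $\operatorname{rank}\Pi_i\ge\ell-1$. By the Schur complement formula, $|\mathcal R_{ii}|^{-1}\ge|\Pi_iy_i|^2/(4\delta)$.

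Given $\Pi_i$, the variable $|\Pi_iy_i|^2$ is noncentral chi-squared. So typically it exceeds $\frac12\operatorname{rank}\Pi_i$ whenever that rank exceeds $L^3$. Hence either $\ell\le L^3+1$ or $\ell(\ell-1)\le32m\delta^2\le C$. A union bound over the points of $\delta\mathbb Z$ within $4\sqrt n$ of a singular value of $M$ proves the claim.

Consequently $l-k\lesssim(\sigma_k-\sigma_l+\delta)/\delta$ for $k<l$, and $V+T\lesssim1$. Also, $\theta(\lambda)=\pi\mathbb I(\lambda>x)+O(\delta/d_\lambda)$ at $z=x+\mathrm i\delta$, and the $a$ zero eigenvalues cancel in $\Lambda$. Lemma 4(i) therefore shows that, for every $x>0$, the numbers of singular values of $Y$ and of $\tilde Y$ above $x$ differ by at most some integer $j\lesssim1$. Thus $\sigma_k\ge\tilde\sigma_{k+j}$ and $\sigma_l\le\tilde\sigma_{l-j}$.

The $(k,l)$ summand of $D^\circ$ decreases in $\sigma_k$, increases in $\sigma_l$, and is at most $\gamma/(\sigma_k-\sigma_l+\delta)$. For $k\le K-j$ and $l>K+j$, it is at most the $(k+j,l-j)$ summand of $\tilde D^\circ$. The other summands fill at most $j$ rows and $j$ columns, each with sum $\lesssim\gamma/\delta$. By symmetry, $D^\circ-\tilde D^\circ\lesssim(\gamma+\tilde\gamma)/\delta$ typically. Now (3) completes the proof of (2).

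**Step 6: near ties.** The singular values have density
$$\mathsf p(\sigma)\propto e^{-|\sigma|^2/2}\prod_i\sigma_i^a\prod_{i<j}(\sigma_i^2-\sigma_j^2)\;\mathcal I(\sigma),$$
where $\mathcal I(\sigma)$ is the average of $\exp\langle M,\sum_i\sigma_i\mathbf u_i\mathbf v_i^{\mathsf T}\rangle$ over uniform orthonormal frames. Let $g=\sigma_K-\sigma_{K+1}$. Near a generic point of the face $g=0$, the density is of order $g$ and $D$ is of order $1/g$. Hence $\mathbb ED^2=\infty$.

For the upper bound, let $X=\gamma/g$. The same density shows that $\mathbb EX^p<\infty$ for $p<2$. With $\mathbf e_i$ the coordinate vectors, define the vector field
$$\zeta=\sum_{k\le K<l\le m}\omega_{kl}(\mathbf e_k-\mathbf e_l),\qquad\omega_{kl}=\sigma_l\Big(1-\frac{\sigma_k-\sigma_l}\delta\Big)_+.$$
The function $\log\mathcal I$ is convex and permutation invariant, so $\zeta\cdot\nabla\log\mathcal I\ge0$.

For $1\le p<2$, the field $X^{p-1}\mathsf p\,\zeta$ has integrable divergence and no flux through the boundary. Indeed, it vanishes at ties, and $\zeta_m=0$ when $\sigma_m=0$. Integrating its divergence, with $b$ as in (5), gives
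$$0\ge\mathbb EX^{p-1}\Big\{\operatorname{div}\zeta+\zeta\cdot b-\zeta\cdot\sigma+(p-1)\Big(\frac{\zeta_{K+1}}\gamma-\frac{\zeta_K-\zeta_{K+1}}g\Big)\Big\}.\tag{20}$$

Call $i$ *near* if $|\sigma_i-\gamma|\le2\delta$. There are at most $5V$ near indices. Moreover, $\omega_{kl}\ne0$ only if $\sigma_k$ and $\sigma_l$ are both within $\delta$ of $\gamma$. The terms of (20) are bounded as follows.

- Each of $\operatorname{div}\zeta$, $\zeta\cdot\sigma$ and $\zeta_{K+1}/\gamma$ is at most $CV^2(1+\gamma/\delta)$ in modulus.
- The terms $a/\sigma_i$ and $1/(\sigma_i+\sigma_j)$ of $b$ contribute at least $-n\min\{1,\delta/\gamma\}$ for each pair with $\omega_{kl}\neq0$.
- The terms $1/(\sigma_i-\sigma_j)$ with $j$ not near contribute at least $-CV\gamma/\delta$ for each such pair.
- A pair of near indices $i<j$ contributes $(\zeta_i-\zeta_j)/(\sigma_i-\sigma_j)$. This is nonnegative if $i\le K<j$. Otherwise it is at least $-CV(1+\gamma/\delta)$, because $\omega_{kl}$ is $(1+\gamma/\delta)$-Lipschitz in each variable.

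We retain the pair $(K,K+1)$, for which $(\zeta_K-\zeta_{K+1})/g\ge2(X-\gamma/\delta)$. Then (20) yields
$$(2-p)\,\mathbb EX^p\le\mathbb EX^{p-1}\Xi,\qquad\Xi=CV^3\big(1+\gamma/\delta+n\min\{1,\delta/\gamma\}\big).$$
Typically $n\min\{1,\delta/\gamma\}\le C\sqrt n/\delta$. This follows from $\gamma\ge\sqrt n/4$ if $K+1\le n/4$, and from $n\le C\sqrt n/\delta$ otherwise. By (2), $\|\Xi\|_2\lesssim r$. Hölder's inequality now gives $\|X\|_p\lesssim r/(2-p)$.

Term by term,
$$0\le D-D^\circ\le T\,(\gamma/\delta+X).$$
Here $T\le m^2$ always and $T\lesssim1$ typically. Applying Hölder's inequality on the exceptional event, with an exponent between $p$ and $2$, we get $\|D-D^\circ\|_p\le C_pL^Cr$. In particular, $\mathbb ED^\circ-\mathrm{df}_K(M)\lesssim r$, because $D$ is unbiased.

Together with (2), this proves both moment bounds. The last assertion of the theorem follows from Markov's inequality for the $L$th moment and a union bound over $K$. ∎

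### 4.2 Proof of Theorem 2

Notation in this subsection is independent of the previous one. Let $P_0$ have ones in its first $K$ diagonal positions and zeros elsewhere. Put
$$Y(t)=tP_0+E,\qquad s_j(t)=\mathbb ES_j(Y(t)),\qquad t_\varepsilon=(mn)^{1/4}\sqrt{1+\varepsilon},$$
$$\mu=\sqrt m+\sqrt n,\qquad b=(m/n)^{1/4},\qquad\varepsilon_0=(K/m)^{1/3}.$$
Each $s_j$ is convex and even, hence nondecreasing for $t\ge0$.

We consider a window of relative width of order $\varepsilon_0$ around the critical strength $(mn)^{1/4}$. The degrees of freedom vary by at least order $K\varepsilon_0\sqrt{mn}$ in this window, but the data can distinguish only order $K$ positions in it.

**Lemma 5**

*(i) If $\varepsilon_0\le\varepsilon\le4$ and $0\le t\le t_\varepsilon$, then $\mathbb E\sigma_1(Y(t))\le\mu+C\sqrt m\,\varepsilon^2$.*

*(ii) For $1\le j\le m$, $\mathbb E\sigma_j(E)\ge\mu-C\sqrt m\,(j/m)^{2/3}$.*

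*(iii) If $C\varepsilon_0\le\varepsilon\le1$, then $s_K(t_\varepsilon)\ge K(\mu+c\sqrt m\,\varepsilon^2)$.*

*Proof.* (i) The Sudakov–Fernique inequality states that, of two Gaussian processes with equal means, the one with larger increments has the larger expected supremum (Adler and Taylor, 2007, Theorem 2.2.3). For unit vectors $u,v$, we may thus replace $u^{\mathsf T}Ev$ by $g^{\mathsf T}u+h^{\mathsf T}v$, with $g,h$ independent standard Gaussian vectors.

Split $g=(g_1,g_2)$ and $h=(h_1,h_2)$ after $K$ coordinates. Then $\mathbb E\sigma_1(Y(t))$ is at most
$$\mathbb E\max_{0\le\alpha,\beta\le1}\big\{t\alpha\beta+|g_1|\alpha+|h_1|\beta+|g_2|\sqrt{1-\alpha^2}+|h_2|\sqrt{1-\beta^2}\big\}.$$
Let $B=|g_1|+|h_1|+\big||g_2|-\sqrt m\big|+\big||h_2|-\sqrt n\big|$, so that $\mathbb EB^2\le CK$. The expression in braces is at most
$$|g_2|+|h_2|+t\alpha\beta+B(\alpha+\beta)-\sqrt m\Big(\frac{\alpha^2}2+\frac{\alpha^4}8\Big)-\sqrt n\,\frac{\beta^2}2.$$
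Maximizing over $\beta$ and then over $\alpha$ bounds this by
$$|g_2|+|h_2|+C\big(\sqrt m\,\varepsilon^2+B^{4/3}m^{-1/6}+B^2n^{-1/2}\big).$$
Taking expectations proves (i).

(ii) and (iii). Take either $j=K$, or $t=0$ with $j$ arbitrary. Fix an integer $\ell$ with $8j\ell\le m$. Start with the first $j$ coordinate vectors in each of $\mathbb R^m$ and $\mathbb R^n$, called left and right vectors.

To *extend* a left vector $u$, project $E^{\mathsf T}u$ onto the orthogonal complement of all existing right vectors, and normalize. Right vectors are extended in the same way, using $Ev$. By successive extensions, build $j$ paths of the form
$$\cdots\ v_3\overset{\sqrt n}{-}u_2\overset{\sqrt m}{-}v_1\overset{\sqrt n}{-}u_0\overset{t}{-}v_0\overset{\sqrt m}{-}u_1\overset{\sqrt n}{-}v_2\ \cdots$$
In the $k$th path, $u_0$ and $v_0$ are the $k$th coordinate vectors. The half containing $u_0$ has $2\ell$ vertices, and the other half has $2\ell-1$.

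At each stage, $E$ is conditionally standard Gaussian on the product of the orthogonal complements of the vectors already extended. Thus, for an edge created by extension, $u^{\mathsf T}Y(t)v$ is a chi variable. Its mean is at least the displayed weight minus $3j\ell/\sqrt m$. The central edge has mean $t$. Any other pair has mean zero: either one vector was extended before the other was created, in which case $u^{\mathsf T}Ev=0$, or both existed unextended at some stage.

Take $\phi_0,\dots,\phi_{\ell-1}\ge0$ and $\phi_\ell=0$. Give $u_{2i},v_{2i+1}$ the amplitude $\phi_i$, and give $u_{2i-1},v_{2i}$ the amplitude $b\phi_i$. The sum $\Sigma$ of the squared amplitudes on a path lies between $2\sum\phi_i^2$ and $4\sum\phi_i^2$.

On each path, form the weighted sum of the left vectors and the weighted sum of the right vectors. These sums are orthogonal across paths, and the product of their norms is at most $\Sigma/2$. Use them in the variational formula for $S_j$. Writing $2xy=x^2+y^2-(x-y)^2$ on the noncentral edges gives
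$$\frac{s_j(t)}j\ge\mu+\frac{2(tb-\sqrt m)\phi_0^2-2\sqrt m\sum_{i<\ell}(\phi_i-\phi_{i+1})^2}{\Sigma}-\frac{Cj\ell}{\sqrt m}.$$

For (iii), take $\ell=\lceil5/\varepsilon\rceil$ and $\phi_i=1-i/\ell$. As $t_\varepsilon b=\sqrt{m(1+\varepsilon)}$, the right side is at least $\mu+\sqrt m(c\varepsilon^2-C\varepsilon_0^3/\varepsilon)$.

For (ii) with $j\le cm$, take $t=0$, $\ell=\lceil(m/j)^{1/3}\rceil$ and $\phi_i=\min\{i,\ell-i\}$. This gives $s_j(0)/j\ge\mu-C\sqrt m(j/m)^{2/3}$. Apply this with $2j$, and use $S_{2j}\le j\sigma_1+j\sigma_j$ and $\mathbb E\sigma_1(E)\le\mu$. For $j>cm$, use $\mathbb E\sigma_m(E)\ge\mu-2\sqrt m$. ∎

Set $\varepsilon=A\varepsilon_0$ for a large absolute constant $A$. Choose the constant in $K\le cm$ so that $\varepsilon\le1/2$.

*The degrees of freedom vary.* Let $\Psi(x)=\mathbb E\sum_{k\le K}\sigma_k^2(Y(\sqrt x))$. The gradient of $\sum_{k\le K}\sigma_k^2$ in $Y$ is $2\hat M(K)$, and $\langle Y,\hat M(K)\rangle=\sum_{k\le K}\sigma_k^2$. Therefore
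$$\mathrm{df}_K(\sqrt xP_0)=\Psi(x)-x\Psi'(x).$$

Let $x_0=\sqrt{mn}$ and $x_\pm=(1\pm\varepsilon)x_0$. Lemma 5, Jensen's inequality and $\operatorname{var}(\sigma_1)\le1$ give
$$\Psi(x_+)\ge K(\mu+c\sqrt m\varepsilon^2)^2,\qquad\Psi(x_-)\ge K(\mu-C\sqrt m\varepsilon_0^2)^2,$$
$$\Psi(x_0)\le K(\mu+C\sqrt m\varepsilon_0^2)^2+K.$$
Since $m\varepsilon_0^2\ge1$, for $A$ large enough we get
$$\Psi(x_+)+\Psi(x_-)-2\Psi(x_0)\ge cK\sqrt{mn}\,\varepsilon^2.$$

Let $\Delta$ be the oscillation of $\Psi-x\Psi'$ on $[x_-,x_+]$, and let $y_0$ be its value at $x_0$. The derivative of $(\Psi-y_0)/x$ is at most $4\Delta/x_0^2$ in modulus on this interval. So $\Psi$ is within $C\Delta\varepsilon$ of an affine function there. Comparing with the last display, we obtain
$$\Delta\ge cK\varepsilon\sqrt{mn}.\tag{21}$$

*The data vary slowly.* Let $P$ be $P_0$ multiplied on each side by independent uniform orthogonal matrices, and let $\mathbb Q_t$ be the law of $tP+E$. Rotations do not change the degrees of freedom. Write $E=\sqrt{1-\varepsilon}\,E_1+\sqrt\varepsilon\,E_2$, with $E_1,E_2$ independent and standard.

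For a test $0\le f\le1$, the function $f_\varepsilon=\mathbb Ef(\cdot+\sqrt\varepsilon E_2)$ satisfies $|\nabla f_\varepsilon|\le\varepsilon^{-1/2}$. Hence
$$\Big|\frac d{dt}\mathbb Q_tf\Big|=\big|\mathbb E\langle P,\nabla f_\varepsilon(tP+\sqrt{1-\varepsilon}E_1)\rangle\big|\le\varepsilon^{-1/2}\,\mathbb E\|\bar P\|_{\mathrm F},\tag{22}$$
where $\bar P=\mathbb E[P\mid\hat tP+E_1]$ and $\hat t=t/\sqrt{1-\varepsilon}$. For $t\le t_\varepsilon$ we have $\hat t\le t_{4\varepsilon}$.

The posterior mean $\bar P$ is the gradient of the convex, orthogonally invariant function $X\mapsto\hat t^{-1}\log\mathbb E_Pe^{\hat t\langle P,X\rangle}$. In the singular vectors of $\hat tP+E_1$, it therefore has the form $\sum_kp_k\mathbf u_k\mathbf v_k^{\mathsf T}$, with $p_1\ge\dots\ge p_m\ge0$. Moreover,
$$\mathbb E\sum_{k\le j}p_k=\mathbb E\sum_{k\le j}\mathbf u_k^{\mathsf T}P\mathbf v_k=s_j'(\hat t).$$

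Weyl's inequality $\sigma_{i+K}(Y(t))\le\sigma_i(E)$ gives
$$s_j(t)-s_j(0)\le\min\{j,K\}\,\{\mathbb E\sigma_1(Y(t))-\mathbb E\sigma_j(E)\}.$$
With $\varepsilon'=5\varepsilon+(j/m)^{1/3}$, convexity and Lemma 5 then yield
$$s_j'(\hat t)\le\frac{s_j(t_{\varepsilon'})-s_j(0)}{t_{\varepsilon'}-\hat t}\le Cb\min\{j,K\}\{\varepsilon+(j/m)^{1/3}\}.$$
Splitting the decreasing sequence $(p_k)$ into dyadic blocks, we get
$$\mathbb E\|\bar P\|_{\mathrm F}\le\sum_{j=1,2,4,\dots;\ j\le m}j^{-1/2}s_j'(\hat t)\le Cb\sqrt K\,\varepsilon.$$
By (22), the curve $\{\mathbb Q_t:t_{-\varepsilon}\le t\le t_\varepsilon\}$ has total variation length at most
$$Cb\sqrt{K\varepsilon}\cdot\varepsilon(mn)^{1/4}=C\sqrt{Km\varepsilon^3}\le CK.$$

*Conclusion.* Divide the curve into at most $CK$ pieces of length at most $1/2$. By (21), one piece contains two points $t,t'$ whose degrees of freedom differ by at least
$$\Delta'=c\,\varepsilon_0\sqrt{mn}=c\sqrt n\,m^{1/6}K^{1/3}.$$
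Since $\mathbb Q_t$ and $\mathbb Q_{t'}$ are within total variation distance $1/2$, the mean absolute errors of any estimator under these two laws sum to at least $\Delta'/2$. Both laws are mixtures over mean matrices of rank $K$, which proves the theorem. ∎

### 4.3 Proof of Corollary 3

We use the standard reduction to the canonical model (Yuan, 2011; Mazumder and Weng, 2020). Let the columns of $O$ be an orthonormal basis of the column space of $X$. Then $O^{\mathsf T}Y=O^{\mathsf T}XB+O^{\mathsf T}E$ is canonical, after transposition if necessary, and its mean has the singular values of $XB$. The fit $X\hat B(K)$ is $O$ times the rank $K$ truncation of $O^{\mathsf T}Y$, so the degrees of freedom agree. This gives the upper bounds.

Every mean of rank at most $K$ equals $O^{\mathsf T}XB$ for some $B$ of rank at most $K$. The residual $Y-OO^{\mathsf T}Y$ is independent of $O^{\mathsf T}Y$, and its law does not depend on $B$. It therefore leaves the total variation distances in Section 4.2 unchanged, which gives the lower bound. ∎
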